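# Exact duality for semidefinite programming over the rationals and its algebraic cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear programming duality is valid over the rational numbers. We ask what remains of Ramana's exact duality theory for semidefinite programming when solutions are required to be rational. The answer has three parts.

(i) Optimization over the rational points of a rational spectrahedron has an explicit dual of polynomial size. There is no gap, a finite dual optimum is attained, and no regularity is assumed. The dual variables are real algebraic numbers, and the dual is semidefinite except for one operation, the field trace.

(ii) Some such operation is necessary. No convex semialgebraic system, of any size, is a system of the alternative for rational semidefinite feasibility.

(iii) Algebraic numbers of exponential degree are also necessary. Consider any semidefinite lift of the cone of sums of squares in two variables of degree at most $2d$, where $d\ge2$. Some rational point of the cone lifts only to points of degree at least $2^{d-1}/\sqrt d$ over $\mathbb Q$. The same bound holds for every exact semidefinite dual of the corresponding moment program in which the objective enters through the constant term. In particular, no semidefinite representation of the nonnegative ternary quartics gives all rational quartics rational certificates.

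*Keywords:* Semidefinite programming; Strong duality; Theorems of the alternative; Rational sums of squares; Algebraic degree

## 1. Introduction

### 1.1. Problem of interest

Let $Q_0,\dots,Q_m$ be rational symmetric $n\times n$ matrices, let $c\in\mathbb Q^m$, and put $Q(x)=Q_0-\sum_i x_iQ_i$. We study the program

$$\sup\{c^{\mathrm T}x \mid Q(x)\succeq0,\ x\in\mathbb Q^m\}. \tag{RP}$$

For real variables, Ramana [19] gave a gap-free dual, a theorem of the alternative, and a semidefinite description of the polar of the feasible region. For linear programs, all three survive when every variable is required to be rational. Our question is whether they can be made to survive for semidefinite programs, if need be by replacing Ramana's systems with entirely different ones.

The following definition makes the question about polars precise.

**Definition 1.** A *lift* of a set $C\subseteq\mathbb R^N$ is an affine symmetric matrix map $M(f,y)$, of any size and with any real coefficients, such that
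$$C=\{f\mid M(f,y)\succeq0\text{ for some real vector }y\}.$$
The *degree* of $f\in C$ in this lift is the least value of $[\mathbb Q(y):\mathbb Q]$ over all such $y$. The lift is *rational* if every rational point of $C$ has degree one.

### 1.2. On rational solutions

Rational points of spectrahedra matter because they can be verified exactly, most notably as certificates that a polynomial is a sum of squares. Their existence is decidable [8, 9, 21]. The algorithms find an algebraic hyperplane containing the feasible set, split its equation into rational equations, and recurse.

Scheiderer [22] found rational forms, including ternary quartics, that are sums of squares over $\mathbb R$ but not over $\mathbb Q$; see also [3]. Naldi and Sinn [15] showed that standard infeasibility certificates may have to be irrational. The algebraic degree of the solution of a generic semidefinite program was determined in [16].

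Each of these irrationality results concerns a given formulation. They leave open whether a larger or better chosen formulation always has rational certificates. We know of no earlier lower bound on algebraic degree that holds for all lifts of a convex set.

### 1.3. Notation

As in [19], $X\bullet Y=\sum_{i,j}X_{ij}Y_{ij}$, $Q^*(X)=(Q_i\bullet X)_{i=1}^m$, and $Q^\#(X)=(Q_0\bullet X,\,Q^*(X))$. Thus
$$Q(x)\bullet X=(1,-x)\cdot Q^\#(X). \tag{1}$$
The feasible set of (RP) is $G_{\mathbb Q}$. The column space of $X$ is $\operatorname{range}X$.

The field of real algebraic numbers is $\mathbb A$. The *normalized trace* $\tau:\mathbb A\to\mathbb Q$ sends a number to the average of its conjugates over $\mathbb Q$. It is $\mathbb Q$-linear and $\tau(1)=1$. We apply it entrywise to vectors and matrices.

Finally, $\Sigma_{k,2d}$ is the cone of real polynomials in $k$ variables, of degree at most $2d$, that are sums of squares.

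### 1.4. On the existing duality theories

Ramana's Extended Lagrange–Slater Dual (ELSD) and later exact duals, such as those of [10, 14, 17], describe real solutions. They cannot detect that all real solutions are irrational.

**Example 2.** For rational $s>0$, consider
$$\begin{bmatrix}s&x\\x&1\end{bmatrix}\oplus\begin{bmatrix}x&s\\s&sx\end{bmatrix}\succeq0. \tag{2}$$
Its only solution is $x=\sqrt s$. If $s$ is not a square, then (2) has no rational solution, and Ramana's system of the alternative has no solution at all.

### 1.5. The proposed dual and its limits

#### 1.5.1. Statement of the dual

We insert a trace into each level of ELSD. The resulting *Trace Dual* is

$$\begin{aligned}
\inf\quad &(U+W_m)\bullet Q_0\\
\text{s.t.}\quad &Q^*(U+W_m)=c,\\
&Q^\#(U_i+W_{i-1})=0, && i=1,\dots,m,\\
&U_i\succeq V_iV_i^{\mathrm T}, && i=1,\dots,m,\\
&\tau(V_i)\succeq W_iW_i^{\mathrm T}, && i=1,\dots,m,\\
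&U\succeq0,\quad W_0=0.
\end{aligned}\tag{TD}$$

All variables are $n\times n$ matrices over $\mathbb A$, and $U$, $U_i$ and $\tau(V_i)$ are symmetric. Schur complements turn the quadratic constraints into linear matrix inequalities. Like ELSD, this program has $O(mn^2)$ scalar variables and is written directly from the data.

#### 1.5.2. Main theorems

**Theorem 3 (Duality over $\mathbb Q$).**

(i) *If $x\in G_{\mathbb Q}$, then $c^{\mathrm T}x\le(U+W_m)\bullet Q_0$ for every feasible solution of* (TD).

(ii) *If $G_{\mathbb Q}\ne\emptyset$, then* (RP) *is bounded if and only if* (TD) *is feasible. In that case the two values agree and* (TD) *attains its value.*

(iii) *$G_{\mathbb Q}=\emptyset$ if and only if* (TD) *with $c=0$ has a feasible solution of value $-1$.*

The trace cannot be traded for more convex constraints.

**Theorem 4 (No convex alternative).** *Let $C\subseteq\mathbb R\times\mathbb R^l$ be a semialgebraic set whose fibers $C_s\subseteq\mathbb R^l$ are convex. Then for some rational $s>0$, either both* (2) *and $C_s$ have a rational point, or neither has.*

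Nor can the algebraic numbers be avoided. Put
$$\Delta_d=2^{-d}\binom{2d}{d}\ \ge\ \frac{2^{d-1}}{\sqrt d}.$$

**Theorem 5 (Degree in every lift).** *Let $d\ge2$. Let $C$ be a set of nonnegative polynomials in two variables of degree at most $2d$, containing all sums of two squares of polynomials of degree at most $d$. In every lift of $C$, some rational point of $C$ has degree at least $\Delta_d$.*

**Corollary 6.** *For $k,d\ge1$, the cone $\Sigma_{k,2d}$ has a rational lift if and only if $k=1$ or $d=1$.*

Up to sign, $\Sigma_{k,2d}$ is the polar of a rational spectrahedron. Hence Ramana's description of polars [19, Theorem 12] has no counterpart with rational variables, whatever size is allowed.

Theorems 3, 4 and 5 are proved in Sections 2, 3 and 4, respectively.

## 2. Derivation of the dual

### 2.1. Outline

Each level of ELSD finds vectors annihilated by every feasible matrix $Q(x)$. When $x$ is rational, $Q(x)$ also annihilates the traces of those vectors. This observation is used computationally by Laplagne [13], and is closely related to the recursion in [8, 9, 21]. We show that the whole alternation of these two steps fits into one explicit system with $m$ levels.

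Throughout this section, linear algebra is over $\mathbb A$.

### 2.2. Preliminary facts

**Proposition 7.**

(i) *If $X,Y\succeq0$, then $\operatorname{range}(X+Y)=\operatorname{range}X+\operatorname{range}Y$. If also $X\bullet Y=0$, then $XY=0$.*

(ii) *Let $X\succeq0$. Then $\operatorname{range}Y\subseteq\operatorname{range}X$ if and only if $jX\succeq YY^{\mathrm T}$ for some positive integer $j$.*

(iii) *If a nonempty affine space of symmetric matrices contains no positive definite matrix, then for some nonzero $U\succeq0$ the function $X\mapsto X\bullet U$ is a nonpositive constant on it.*

(iv) *Let $X(x)$ be an affine symmetric matrix map on an affine space $A$, positive definite at some point. If $\alpha=\sup\{c^{\mathrm T}x\mid x\in A,\ X(x)\succeq0\}$ is finite, then $\alpha-c^{\mathrm T}x=X(x)\bullet U$ on $A$ for some $U\succeq0$.*

These facts are standard over $\mathbb R$, and hold over $\mathbb A$ by the Tarski–Seidenberg principle [2]. A matrix of order zero counts as positive definite.

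**Lemma 8.** *Let $R$ be a subspace of $\mathbb A^n$, and let $\overline R$ be the span of $\tau(R)$. Then $\overline R\cap\mathbb Q^n=\tau(R)$ and $R\subseteq\overline R$. Every rational matrix that annihilates $R$ also annihilates $\overline R$.*

**Proof.** The first assertion holds because $\tau(R)$ is a $\mathbb Q$-subspace of $\mathbb Q^n$.

For $z\in\mathbb Q^n$ we have $z^{\mathrm T}\tau(r)=\tau(z^{\mathrm T}r)$. If $z^{\mathrm T}r\neq0$ for some $r\in R$, we may scale $r$ so that $z^{\mathrm T}r=1$, and then $z^{\mathrm T}\tau(r)=1$. Thus $R$ and $\overline R$ are annihilated by the same rational vectors. Since $\overline R$ is defined by rational equations, the other assertions follow. □

### 2.3. The levels, and weak duality

Starting from $N_0=\{0\}$, define
$$\begin{aligned}
E_k&=\{Q^\#(W)\mid\operatorname{range}W\subseteq N_k\},\\
\mathcal U_{k+1}&=\{U\succeq0\mid Q^\#(U)\in E_k\},\\
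R_{k+1}&=\textstyle\sum_{U\in\mathcal U_{k+1}}\operatorname{range}U,\qquad N_{k+1}=\overline{R_{k+1}}.
\end{aligned}$$
By Proposition 7(i), some element of $\mathcal U_k$ has range $R_k$.

The passage from $E_k$ to $E_{k+1}$ preserves inclusions, and $E_0=\{0\}$. Hence the $E_k$ increase, and they stay constant once two consecutive terms agree. Each $E_k$ has a rational basis. By (1),
$$A_k:=\{x\mid Q(x)N_k=0\}=\{x\mid(1,-x)\perp E_k\},$$
so $A_k$ is empty or a rational affine subspace. If it is nonempty, the affine functions vanishing on it are exactly the functions $(1,-x)\cdot e$ with $e\in E_k$.

Let $\mathcal W_k$ be the set of matrices $W_k$ allowed by the first $k$ levels of (TD).

**Lemma 9.** *$\mathcal W_k=\{W\mid\operatorname{range}W\subseteq N_k\}$, and $G_{\mathbb Q}\subseteq A_k$.*

**Proof.** We use induction, the case $k=0$ being trivial.

In a solution of the first $k$ levels we have $U_k\in\mathcal U_k$. Hence the columns of $V_k$ lie in $R_k$, and those of $\tau(V_k)$ and $W_k$ lie in $N_k$.

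Conversely, suppose that $\operatorname{range}W\subseteq N_k$. The orthogonal projection onto $N_k$ is rational, and some integer multiple $T$ of it satisfies $T\succeq WW^{\mathrm T}$. By Lemma 8, there is a matrix $V_k$ with columns in $R_k$ and $\tau(V_k)=T$. Choose $U_k\in\mathcal U_k$ with range $R_k$, scaled so that $U_k\succeq V_kV_k^{\mathrm T}$. Since $Q^\#(U_k)\in E_{k-1}$, induction gives $W_{k-1}\in\mathcal W_{k-1}$ with $Q^\#(U_k+W_{k-1})=0$. Thus $W\in\mathcal W_k$.

Finally, let $x\in G_{\mathbb Q}\subseteq A_{k-1}$. For $U\in\mathcal U_k$ we have $Q(x)\bullet U=0$, and so $Q(x)U=0$. The rational matrix $Q(x)$ therefore annihilates $R_k$, and hence $N_k$. □

**Proof of Theorem 3(i).** By Lemma 9, $Q(x)\bullet W_m=0$. Therefore
$$(U+W_m)\bullet Q_0-c^{\mathrm T}x=Q(x)\bullet U\ge0.\qquad\square$$

### 2.4. Strong duality

**Lemma 10.** *At least one of the following holds.*

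(a) *There are $U\succeq0$ and $W\in\mathcal W_m$ with $Q^\#(U+W)=(-1,0)$.*

(b) *$A_m\ne\emptyset$, and some $Q(x)$ with $x\in A_m$ is positive definite on $N^\perp$, where $N$ is the common null space of the matrices $Q(x)$, $x\in A_m$.*

**Proof.** If $A_m=\emptyset$, then $(-1,0)\in E_m$, and (a) holds with $U=0$.

Suppose that $A_m\neq\emptyset$ and (b) fails. By Proposition 7(iii), there is a nonzero $U\succeq0$, with range in $N^\perp$, such that $Q(x)\bullet U$ is a constant $-\gamma\le0$ on $A_m$. If $\gamma>0$, scaling $U$ and applying Lemma 9 gives (a). We show that $\gamma>0$ can be arranged.

*Case 1: $E_{m+1}=E_m$.* If $\gamma=0$, then $U\in\mathcal U_{m+1}$, so $\operatorname{range}U\subseteq N_{m+1}$. But $A_{m+1}=A_m$ gives $N_{m+1}\subseteq N$. This forces $U=0$, a contradiction.

*Case 2: $E_{m+1}\neq E_m$.* Then $\dim E_m\ge m$, so $A_m$ is a single point $x$. Since (b) fails, $Q(x)$ has an eigenvector $u$ with negative eigenvalue. Take $U=uu^{\mathrm T}$. □

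**Proof of Theorem 3(ii) and (iii).** If (a) holds, then $G_{\mathbb Q}=\emptyset$ by weak duality.

Suppose that (b) holds. The points of $A_m$ at which $Q(x)$ is positive definite on $N^\perp$ form a relatively open subset of $A_m$. This subset is dense in
$$G'=\{x\in A_m\mid Q(x)\succeq0\}.$$
Rational points are dense in $A_m$, and $G_{\mathbb Q}\subseteq A_m$. Hence $G_{\mathbb Q}$ is a nonempty dense subset of $G'$. This proves (iii).

If $G_{\mathbb Q}\ne\emptyset$, then (b) holds. If the value $\alpha$ of (RP) is finite, it is also the supremum over $G'$. Proposition 7(iv), applied on $N^\perp$, gives $U\succeq0$ with $\alpha-c^{\mathrm T}x=Q(x)\bullet U$ on $A_m$. Hence
$$(\alpha,c)-Q^\#(U)\in E_m=Q^\#(\mathcal W_m),$$
which gives a solution of (TD) of value $\alpha$. The rest of (ii) is weak duality. □

**Example 2 revisited.** Take $s=2$, $u=(1,-\sqrt2)^{\mathrm T}$ and $u'=(\sqrt2,-1)^{\mathrm T}$. The matrix $U_1=\sqrt2\,uu^{\mathrm T}\oplus u'u'^{\mathrm T}$ satisfies $Q^\#(U_1)=0$. The traces of the vectors in its range span $\mathbb A^4$, so $\mathcal W_1$ contains every matrix. Then $U=0$ and $W_1=-e_2e_2^{\mathrm T}$ certify that (2) has no rational solution.

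## 3. Convex systems of the alternative

### 3.1. Two tools

We use standard facts on semialgebraic sets [2]. A semialgebraic family of nonempty sets has a semialgebraic choice function, definable with the same constants. A semialgebraic function is analytic and algebraic on each component of a dense open semialgebraic set.

We also use Hilbert's irreducibility theorem in the following form [12, Chapter 9].

**Proposition 11.** *Let $K\subset\mathbb C$ be a finitely generated field, and let $P_1,\dots,P_r\in K(s_1,\dots,s_k)[T]$ be monic and irreducible. The set of $s\in\mathbb Q^k$ for which all $P_i(s,T)$ are defined and irreducible over $K$ is dense in $\mathbb R^k$.*

Call such a set a *Hilbert set* for $K$. A finite intersection of Hilbert sets for $K$ is again one.

### 3.2. Proof of Theorem 4

**Lemma 12.** *Let $C$ be as in Theorem 4, defined with constants from a finitely generated field $K\subset\mathbb R$. Every open interval contains an open interval $J$ with one of these properties:*

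(a) *$C_s$ has a rational point for every rational $s\in J$;*

(b) *there is a Hilbert set $H$ for $K$ such that $C_s$ has no rational point for $s\in J\cap H$.*

**Proof.** We use induction on $l$. Shrink the interval, keeping its endpoints rational, until the fibers are all empty, all have interior, or are all nonempty without interior. The first case gives (b) and the second gives (a). These two cases include $l=0$.

In the third case, convexity places each fiber in a hyperplane
$$e_1(s)y_1+\dots+e_l(s)y_l=e_0(s).$$
After shrinking the interval and renumbering, we may assume that $e_l=1$ and that the $e_j$ are analytic and algebraic over $K(s)$. They generate a finite extension $K(s,\theta)$. Let $P(s,T)$ be the minimal polynomial of $\theta$, and write
$$e_j=\sum_{i<\deg P}\rho_{ji}(s)\,\theta^i,\qquad\rho_{ji}\in K(s).$$
Shrink the interval to avoid all poles.

Let $s$ belong to the Hilbert set of $P$. The powers $\theta(s)^i$, $i<\deg P$, are then independent over $K$. So every rational $y\in C_s$ satisfies
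$$\sum_{j\ge1}\rho_{j0}(s)y_j=\rho_{00}(s),\qquad\text{where }\rho_{l0}=1.$$
Multiply by a monic common denominator. Then apply a $\mathbb Q$-linear map $K\to\mathbb Q$ fixing $1$ to all coefficients. Since $s$ and $y$ are rational, we obtain
$$\sum_{j\ge1}\pi_j(s)y_j=\pi_0(s), \tag{3}$$
with fixed polynomials $\pi_j\in\mathbb Q[s]$ and $\pi_l$ monic. Shrink the interval so that $\pi_l$ has no zero in it.

Intersect $C_s$ with (3) and eliminate $y_l$. This gives a family $C'_s\subseteq\mathbb R^{l-1}$ of the same kind. For every rational $s$, a rational point of $C'_s$ gives a rational point of $C_s$. On the Hilbert set of $P$, the converse holds too. Thus either conclusion for $C'$ implies the same conclusion for $C$. □

Now apply the lemma inside $(0,\infty)$. In case (a), take for $s$ the square of a rational number. Both systems then have a rational point. In case (b), take $s\in J\cap H$ for which $T^2-s$ is also irreducible. Then neither has a rational point. This proves Theorem 4. □

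The theorem covers matrix inequalities whose coefficients are arbitrary semialgebraic functions of the primal data. It also covers systems with both real and rational variables, since projecting out the real ones preserves the hypotheses. Convexity is essential: by a theorem of Poonen [18], the rational nonsquares are the projection of the rational solutions of a polynomial system.

## 4. On the algebraic degree of dual solutions

### 4.1. Outline

Fix $C$ as in Theorem 5 and a lift $M$ of $C$.

We test the lift on Scheiderer's norm polynomials [22]. For their Gram matrices, the argument of [3, 22] is that the squared polynomials must vanish at the real zeros, and hence at too many conjugate points. To reach an arbitrary lift, we factor it as in [7] and rescale near a point, as in [6, 20, 23].

There is a new difficulty. A general lift produces squares of algebraic functions, and conjugation can move from one branch of such a function to another. Lemma 14 shows that, at suitable rational scales, conjugation can be made to stay on the given branch.

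### 4.2. Local factorization of a lift

**Lemma 13.** *There exist $w\in\mathbb Q^2$, a finitely generated field $K\subset\mathbb R$ containing the coefficients of $M$, and a real analytic matrix function $\Phi$ near $w$ with the following properties.*

(i) *If $M(f,y)\succeq0$, then for all real $v$ near $w$,*
$$f(v)=\operatorname{Tr}\big(\Phi(v)^{\mathrm T}M(f,y)\Phi(v)\big). \tag{4}$$
*The neighborhood does not depend on $(f,y)$.*

(ii) *Each entry $\varphi$ of $\Phi$ has its Taylor coefficients at $w$ in $K$. It satisfies an equation $P(v,\varphi(v))=0$ with $P\in K[v,T]$ and $\partial_TP(w,\varphi(w))\ne0$.*

**Proof.** For fixed $v$, the linear function $f\mapsto f(v)$ has minimum zero on $\{(f,y)\mid M(f,y)\succeq0\}$. By [19, Theorem 6], the ELSD of this program attains the value zero. Its matrix $W$ is orthogonal to every feasible $M(f,y)$ [19, Lemma 9]. Hence there is $U(v)\succeq0$ with
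$$f(v)=U(v)\bullet M(f,y)\quad\text{whenever }M(f,y)\succeq0.$$

Choose $U(v)$ semialgebraically and put $\Phi(v)=U(v)^{1/2}$. On some disc, each entry $\varphi$ is analytic and satisfies an irreducible equation $P(v,\varphi(v))=0$. The function $\partial_TP(v,\varphi(v))$ is not identically zero. Choose a rational point $w$ at which none of these functions vanishes.

Let $K$ be generated by the coefficients of $M$, those of the polynomials $P$, and the entries of $\Phi(w)$. Implicit differentiation puts all Taylor coefficients in $K$. □

We extend $\Phi$ to a complex neighborhood of $w$ by its Taylor series.

### 4.3. The test polynomials and their conjugate points

Choose a monic $g\in\mathbb Q[T]$ of degree $2d$, with no real root, whose Galois group over $K$ is the symmetric group $S_{2d}$. To obtain one, apply Proposition 11 to the minimal polynomial of a primitive element of the splitting field of the generic polynomial. Having no real root is a nonempty open condition on the coefficients.

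Let $t=(t_1,\dots,t_{2d})$ be the roots of $g$. Put
$$\ell_i(x)=x_1+t_ix_2+t_i^2,\qquad p(x)=\prod_{i=1}^{2d}\ell_i(x).$$
The polynomial $p$ is rational and squarefree. For real $x$ it equals $\big|\prod_{\operatorname{Im}t_i>0}\ell_i(x)\big|^2$, so it is a sum of two real squares.

The lines $\ell_i=0$ and $\ell_j=0$ meet at
$$z_{ij}=(t_it_j,\,-t_i-t_j).$$
Distinct pairs $\{i,j\}$ give distinct points. Let $Z$ be the set of these points. If $t_j=\overline{t_i}$, then $z_{ij}$ is a real zero of $p$.

**Lemma 14.** *For arbitrarily small rational $\varepsilon>0$, there exist a field $K_\varepsilon$ with $K\subseteq K_\varepsilon\subset\mathbb R$ and a matrix polynomial $\Psi_\varepsilon(x)$ over $K_\varepsilon$ such that*

(i) *the Galois group of $g$ over $K_\varepsilon$ is $S_{2d}$;*

(ii) *$\Psi_\varepsilon(z)=\Phi(w+\varepsilon z)$ for every $z\in Z$.*

**Proof.** Choose monomials $\mu_1,\dots,\mu_r$ whose restrictions form a basis of the complex functions on $Z$. Every monomial has a unique expansion in this basis. The coefficients are algebraic, and they are Galois invariant because $Z$ is. Hence they are rational.

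Treat $\varepsilon$ as a variable, and define matrices $\Phi_a(\varepsilon)$ by
$$\Phi(w+\varepsilon z)=\sum_{a=1}^r\Phi_a(\varepsilon)\mu_a(z),\qquad z\in Z. \tag{5}$$
Each $\Phi_a(\varepsilon)$ is a linear combination of the matrices $\Phi(w+\varepsilon z)$, with constant algebraic coefficients. By Lemma 13(ii), its entries are therefore convergent power series, algebraic over $K(\varepsilon)$. Comparing powers of $\varepsilon$ in (5), and using the rational expansions of monomials, shows that these series have coefficients in $K$.

Consequently the entries generate a finite extension
$$K(\varepsilon,\theta)\subset K((\varepsilon))$$
of $K(\varepsilon)$. We may take $\theta$ to be a $K$-linear combination of them. Let $P(\varepsilon,T)$ be its minimal polynomial.

A basis of $K(t)$ over $K$ remains independent over $K((\varepsilon))$, as one sees coefficient by coefficient. So adjoining $t$ to $K(\varepsilon,\theta)$ has degree $(2d)!$. Equivalently, $P$ remains irreducible over $K(t)(\varepsilon)$.

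Apply Proposition 11 over $K(t)$. It gives arbitrarily small rational $\varepsilon>0$ for which $P(\varepsilon,T)$ is irreducible over $K(t)$. Put $K_\varepsilon=K(\theta(\varepsilon))\subset\mathbb R$. Then
$$[K_\varepsilon(t):K(t)]=\deg P=[K_\varepsilon:K].$$
Hence $[K_\varepsilon(t):K_\varepsilon]=(2d)!$, which is (i).

The entries of the $\Phi_a$ are polynomials in $\theta$ with coefficients in $K(\varepsilon)$. For small $\varepsilon>0$ these coefficients have no poles, so the values of the entries lie in $K_\varepsilon$. Take $\Psi_\varepsilon=\sum_a\Phi_a(\varepsilon)\mu_a$. □

### 4.4. Passing to the limit

**Lemma 15.** *Let $\Gamma$ be a graph on $\{1,\dots,2d\}$. Suppose that along a sequence $\varepsilon\to0^+$ there are matrices $B_\varepsilon\succeq0$ such that*
$$p(x)=\operatorname{Tr}\big(\Phi(w+\varepsilon x)^{\mathrm T}B_\varepsilon\Phi(w+\varepsilon x)\big)\quad\text{for }x\in[-1,1]^2,$$
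*and $B_\varepsilon\Phi(w+\varepsilon z_{ij})=0$ for every edge $\{i,j\}$ of $\Gamma$. Then every vertex of $\Gamma$ has degree at most $d$.*

**Proof.** Filter the real span of the entries of $\Phi$ by order of vanishing at $w$. A basis $\varphi_1,\dots,\varphi_h$ adapted to this filtration has linearly independent lowest homogeneous parts $\varphi_1^*,\dots,\varphi_h^*$. If $k_a=\deg\varphi_a^*$, then
$$\varepsilon^{-k_a}\varphi_a(w+\varepsilon x)\longrightarrow\varphi_a^*(x) \tag{6}$$
uniformly on compact subsets of $\mathbb C^2$.

Each entry of $B_\varepsilon^{1/2}\Phi(w+\varepsilon x)$ is a real combination of the functions on the left of (6). The squares of these entries sum to $p$, so the entries are uniformly bounded on $[-1,1]^2$. Since the $\varphi_a^*$ are independent, the coefficients of the combinations are bounded.

Along a subsequence, the entries therefore converge to real polynomials $q_b$, uniformly on compact subsets of $\mathbb C^2$. We have $p=\sum_bq_b^2$, so $\deg q_b\le d$. Since $B_\varepsilon$ and $B_\varepsilon^{1/2}$ have the same complex null space, every $q_b$ vanishes at $z_{ij}$ for every edge $\{i,j\}$.

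Suppose that $i$ has more than $d$ neighbors. Then each $q_b$ has more than $d$ zeros on the line $\ell_i=0$, and is divisible by $\ell_i$. Hence $\ell_i^2$ divides $p$, which is impossible. □

### 4.5. Proof of Theorem 5

Suppose that every rational point of $C$ has degree at most $D$ in the lift. It suffices to show that $D\ge\Delta_d$.

Take $\varepsilon$ as in Lemma 14 and put
$$f_\varepsilon(v)=p\big((v-w)/\varepsilon\big).$$
This is a rational point of $C$. Choose $y$ with $B_\varepsilon:=M(f_\varepsilon,y)\succeq0$ and $[\mathbb Q(y):\mathbb Q]\le D$. Let $\Gamma_\varepsilon$ be the graph whose edges are the pairs $\{i,j\}$ with
$$B_\varepsilon\Phi(w+\varepsilon z_{ij})=0.$$

*The graph contains a perfect matching.* If $t_j=\overline{t_i}$, then $w+\varepsilon z_{ij}$ is a real zero of $f_\varepsilon$. By (4) and $B_\varepsilon\succeq0$, the pair $\{i,j\}$ is an edge.

*Its automorphism group has index at most $D$ in $S_{2d}$.* Let $L=K_\varepsilon(y)$. Since $[L:K_\varepsilon]\le D$, Lemma 14(i) shows that $\operatorname{Gal}(L(t)/L)$ has index at most $D$ in $S_{2d}$. By Lemma 14(ii), the edges correspond to the zeros in $Z$ of the matrix polynomial $B_\varepsilon\Psi_\varepsilon$. Its coefficients lie in $L$, so this Galois group permutes the edges.

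Some graph $\Gamma$ occurs as $\Gamma_\varepsilon$ along a sequence $\varepsilon\to0$. By (4) and Lemma 15, its degrees are at most $d$.

The Kahn–Lovász inequality [1] says that a graph with positive degrees $d_i$ has at most $\prod_i(d_i!)^{1/(2d_i)}$ perfect matchings. Since $(k!)^{1/k}$ increases with $k$, the graph $\Gamma$ has at most $d!$ of them.

Under $S_{2d}$, the graph $\Gamma$ has at most $D$ distinct images. Because $\Gamma$ contains a perfect matching, every perfect matching on $2d$ points lies in one of these images. Therefore
$$D\cdot d!\ \ge\ \frac{(2d)!}{2^d\,d!},$$
that is, $D\ge\Delta_d$. □

### 4.6. Consequences

**Proof of Corollary 6.** For $d=1$, the Gram matrix of a rational polynomial is unique and rational. For $k=1$, every nonnegative rational polynomial is a sum of squares of rational polynomials [11]. In both cases the Gram matrix lift is rational.

For $k,d\ge2$, set to zero the coefficients of all monomials involving a variable other than the first two. This turns a rational lift of $\Sigma_{k,2d}$ into a rational lift of $\Sigma_{2,2d}$. Since $\Delta_d>1$, this contradicts Theorem 5. □

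By Hilbert's theorem, $\Sigma_{2,4}$ is, after homogenization, the cone of all nonnegative ternary quartics. This cone thus has a lift but no rational lift. Theorem 5 also applies to the set of $f$ for which $qf$ is a sum of squares, where $q$ is any fixed nonzero sum of squares. A fixed denominator therefore cannot restore rational certificates.

Now consider the moment program
$$\sup\Big\{c^{\mathrm T}x\ \Big|\ (x_{\alpha+\beta})_{|\alpha|,|\beta|\le d}\succeq0\Big\},\qquad\alpha,\beta\in\mathbb N^2. \tag{7}$$
It is strictly feasible, its matrix has order $n=\binom{d+2}{2}$, and its coefficient matrices have entries in $\{0,1\}$. It is bounded exactly when the polynomial with coefficient vector $-c$ is a sum of squares. Its value is then zero, attained at $x=0$. Theorem 5 gives the following at once.

**Corollary 16.** *Let $d\ge2$, and let $M(c,y)$ be a symmetric matrix map, jointly affine in $(c,y)$. Suppose that, for every real $c$, the inequality $M(c,y)\succeq0$ is solvable exactly when* (7) *is bounded. Then there is a rational $c$ for which* (7) *is bounded and every solution $y$ satisfies*
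$$[\mathbb Q(y):\mathbb Q]\ \ge\ \Delta_d=2^{\Omega(\sqrt n)}.$$

The Lagrangian dual and ELSD both have this form. So does any other exact semidefinite dual in which the objective appears only as a right-hand side. None of them, however large, always has a solution in a number field of polynomial degree.

## 5. Concluding remarks

Some restriction on how $c$ enters is needed in Corollary 16. If the coefficients could be arbitrary semialgebraic functions of $c$, a single coefficient could record whether (7) is bounded. Theorem 4 needs no such restriction.

These results do not determine the Turing complexity of rational semidefinite feasibility. A Turing machine can read the digits of its input, so Theorem 4 does not rule out a polynomial reduction of this problem to its complement. Whether such a reduction exists, as it does for real feasibility [19], is left open.

It would also be useful to characterize the spectrahedral shadows that have rational lifts. Criteria for the existence of a real lift are known [4, 23]. Corollary 6 shows that an arithmetic condition must be added to them. Cones defined by positive semidefinite completion, and the other shadows surveyed in [5], are natural next cases.
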